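# Joint normality of white noise U-statistics under conditional heteroscedasticity: exact conditions and local power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu (2026) proved that the $\ell_a$-type U-statistics for high-dimensional white noise are asymptotically normal and independent across orders. That theorem needs serially independent data, a fixed number of lags, vanishing third moments, dominated fourth moments and a bounded spectrum. We obtain the same limit, with an explicit error bound, for conditionally heteroscedastic martingale differences. The bound holds for every dimension, covariance matrix and admissible number of lags. We also give a necessary and sufficient condition for the limit to hold throughout this class of noise. It involves two indices, one measuring cross-sectional correlation and the other the sharing of volatility. Finally, we extend the joint limit to local VMA($q$) alternatives, which yields the power function of every even order.

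## 1. Introduction

A white noise test asks whether a zero-mean series $x_1,\dots,x_T\in\mathbb R^p$ can be predicted from its past. Financial panels and regression residuals often show volatility clustering even when their level is unpredictable. The relevant hypotheses are then
$$H_0:\ \{x_t\}\text{ is a martingale difference sequence}\qquad\text{vs.}\qquad H_1:\ \text{serial correlation exists}.$$
Write $\Sigma_\tau=E(x_tx_{t-\tau}^\top)=(\sigma_{ij,\tau})$ and $\sigma_{ij}=\sigma_{ij,0}$, and let $q$ be the number of lags examined.

In fixed dimension, portmanteau tests such as that of Hosking (1980) are calibrated under independence. For a univariate series, Shao (2011) showed that the test of Hong (1996), in which $q$ diverges, keeps its normal limit under dependent white noise.

In high dimension there are maximum-type tests (Chang et al., 2017), sum-type tests (Li et al., 2019) and combinations of the two (Feng et al., 2022). Dependent noise has been handled by simulated or bootstrap critical values (Chang et al., 2017; Zhou and Chen). Chang et al. (2026) freed the sum-type limit theorem from the independent components model, for i.i.d. data with fixed $q$ and bounded $\|\Sigma_0\|_2$.

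U-statistics estimating $\ell_a$-norms were introduced by He et al. (2021) and extended to general kernels by Zhang et al. (2025), in both cases for independent samples. The closest work to ours is Xu (2026), who adapted them to autocovariances. Her Theorem 1 gives joint normality under serial independence, with $q$ fixed, $p\to\infty$, $\||\Sigma_0|\|_2=O(1)$, and structural conditions on third and fourth moments. Robustness to GARCH noise appears there only in simulations. Local power and consistency under general VMA($q$) alternatives are left open.

We make three contributions.

1. We prove a nonasymptotic normal approximation for the vector of statistics under martingale difference noise.
2. We determine exactly when the standard normal calibration is valid over this class. With $a_*$ the largest order, the condition is
$$T-a_*q\to\infty,\qquad \rho/q\to0,\qquad \iota/q\to0,$$
where $\rho,\iota\in(0,1]$ are defined in (3). Under serial independence the condition on $\iota$ disappears.
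3. We derive the joint limit under local VMA($q$) alternatives and prove consistency.

The proofs follow the route of Nourdin et al. (2010). A replacement argument for multilinear forms (Rotar', 1979; Mossel et al., 2010) reduces the problem to Gaussian data, where the fourth moment theorem applies. Two further ingredients are needed. The first is a replacement bound in which heteroscedasticity is charged only to monomials with two factors that are close in time and share a source of volatility. The second is a two-sided estimate for the contractions of the lagged kernel, uniform in $q$.

Section 2 sets up the statistic and Section 3 states the results. Section 4 compares the power formula with published simulations, Section 5 contains the proofs, and Section 6 concludes.

## 2. Basic Setup and Statistic

### 2.1 Notation and asymptotic conventions

Fix a finite set $\mathcal A$ of integers $a\ge2$, and let $a_*=\max\mathcal A$. Put
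$$n_a=T-aq,\qquad n=T-a_*q,$$
and assume $n\ge a_*$, so that all the statistics are defined. Limits are taken as $T\to\infty$, and everything except $\mathcal A$ and the constants $r,K$ below may depend on $T$. The constants $c,C>0$ depend only on $\mathcal A,r,K$.

We write $[k]=\{1,\dots,k\}$. The Euclidean norm of a vector or tensor is $|\cdot|$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|\cdot\|_{L^s}$ is the moment norm. The Hadamard product is $\circ$.

### 2.2 Flattenings

For a tensor $F$ and a set $J$ of its arguments, the *flattening* $F_J$ is the matrix with rows indexed by the arguments in $J$ and columns by the others. Always $\|F_J\|_2\le|F|$.

For matrices $M_1,\dots,M_k$ with $p$ rows, let $M_1\odot\dots\odot M_k$ have as its $i$-th row the tensor product of their $i$-th rows. The Gram matrix of its rows is $(M_1M_1^\top)\circ\dots\circ(M_kM_k^\top)$. Schur's inequality states that $\|P\circ P'\|_2\le\|P\|_2\max_iP'_{ii}$ for positive semidefinite $P,P'$. It gives
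$$\|M_1\odot\dots\odot M_k\|_2\le\prod_{j}\|M_j\|_2.\tag{1}$$

### 2.3 The test statistic

Let $\mathcal C_a$ be the set of $\mathbf t=(t_1,\dots,t_a)$ with $t_1>q$, $t_a\le T$ and $t_{k+1}-t_k>q$. Equivalently, the numbers $t_k-kq$ increase strictly in $[n_a]$. Each $t_k$ therefore has at most $n_a$ possible values, and
$$N_a:=\#\mathcal C_a=\binom{n_a}{a}\ge (n_a/a)^a.\tag{2}$$

The statistic of Xu (2026) and its scale estimator can be written as
$$U_q(a)=\frac1{N_a}\sum_{\mathbf t\in\mathcal C_a}\sum_{\tau=1}^qH_{\mathbf t}H_{\mathbf t-\tau},\qquad \hat\sigma(a)=\frac{\sqrt q}{N_a^{3/2}}\sum_{\mathbf t\in\mathcal C_a}H_{\mathbf t}^2,\qquad H_{\mathbf t}=\sum_{i=1}^p\prod_{k=1}^ax_{i,t_k}.$$
Here $\mathbf t-\tau=(s_1,\dots,s_a)$ with $s_k=t_k-\tau$. These times interlace:
$$s_1<t_1<s_2<t_2<\dots<s_a<t_a.$$

Let $S_a=\sum_{i,j}\sigma_{ij}^a$. We assume $S_a>0$, which is automatic for even $a$ and $\Sigma_0\ne0$. Define
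$$\sigma(a)=\sqrt{q/N_a}\,S_a,\qquad W_a=U_q(a)/\sigma(a),\qquad W=(W_a)_{a\in\mathcal A}.$$

## 3. Main Results

### 3.1 Asymptotic distribution under the null hypothesis

The innovations are divided into independent groups, and volatility may be shared within a group. Scalar groups give independent component series. A single group imposes no cross-sectional independence.

**Assumption 1.** We have $x_t=Bz_t=\sum_{g=1}^GB_gz_{g,t}$, with $z_{g,t}\in\mathbb R^{d_g}$ and $B=(B_1,\dots,B_G)$ deterministic. There are mutually independent filtrations $(\mathcal F_{g,t})_{t\in\mathbb Z}$, $g\in[G]$, such that $z_{g,t}$ is $\mathcal F_{g,t}$-measurable and
$$E(z_{g,t}\mid\mathcal F_{g,t-1})=0,\qquad E(z_{g,t}z_{g,t}^\top)=I.$$

**Assumption 2.** For some $r\in(2,3]$ and $K\ge1$, one of the following holds.

(a) For all $g,t$ and unit vectors $u$, $E(|u^\top z_{g,t}|^r\mid\mathcal F_{g,t-1})\le K^r$.

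(b) With $\nu=2a_*r$, for all $g,t$ and unit vectors $u$, $E(|u^\top z_{g,t}|^\nu\mid\mathcal F_{g,t-1})\le\lambda_{g,t}^\nu$, where $\|\lambda_{g,t}\|_{L^\nu}\le K$.

For scalar groups, (b) simply bounds the unconditional moment of order $\nu$. For $m\ge0$, set
$$R_{g,t}(m)=\big\|E(z_{g,t}z_{g,t}^\top\mid\mathcal F_{g,t-m-1})-I\big\|_2,\qquad\psi(m)=\max_{g,t}ER_{g,t}(m).$$
Serially independent innovations have $\psi(0)=0$.

**Assumption 3.** $\lim_{m\to\infty}\limsup_{T\to\infty}\psi(m)=0$.

The matrix $B$ enters the results through
$$\rho_a=\max_{1\le k<a}\frac{\lambda_{\max}\big(\Sigma_0^{\circ k}\,\Sigma_0^{\circ(a-k)}\big)}{S_a},\qquad \iota_a=\sum_{g=1}^Gw_{g,a}^2,\qquad w_{g,a}=\frac1{S_a}\sum_{i,j}(B_gB_g^\top)_{ij}\,\sigma_{ij}^{a-1}.\tag{3}$$
Put $\rho=\max_a\rho_a$ and $\iota=\max_a\iota_a$. We show in Section 5 that the shares $w_{g,a}$ are nonnegative and sum to one over $g$, and that
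$$\rho\le1,\qquad\iota\le\min\{1,\ \rho\max_gd_g\}.\tag{4}$$

Let $d_3(X,Y)=\sup_\varphi|E\varphi(X)-E\varphi(Y)|$, where $\varphi\in C^3$ and all its partial derivatives of orders $0$ to $3$ are bounded by one. This distance metrizes weak convergence. Let $Z\sim N(0,I_{\#\mathcal A})$.

**Theorem 1 (Joint asymptotic normality).**

(i) *Under Assumptions 1 and 2, for every integer $m\ge0$,*
$$d_3(W,Z)\le C\left\{\frac{\rho}{\sqrt q}+\Big(\frac{m\,\iota}{q}\Big)^{1/2}+\Big(\frac{m+1}{n}\Big)^{r/2-1}+\psi(m)^{1-2/r}\right\}.$$

(ii) *Let $q$, $B$ and the grouping be given for each $T$. Then $W\to_dZ$ for all innovations satisfying Assumptions 1–3 if and only if*
$$n\to\infty,\qquad\rho/q\to0,\qquad\iota/q\to0.\tag{5}$$

(iii) *Take any particular innovations satisfying Assumptions 1–3. Suppose that $n\to\infty$, and that either $\psi(0)=0$ or $\iota/q\to0$. Then $W\to_dZ$ if and only if $\rho/q\to0$.*

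**Remark 1 (Comparison with Xu's theorem).** Schur's inequality gives
$$\rho_a\le\|\Sigma_0\|_2^2\,(\max_i\sigma_{ii})^{a-2}/S_a.\tag{6}$$
Under the assumptions of Xu (2026), with the fourth moments of the innovations bounded uniformly, $\rho=O(1/p)$. Taking $m=0$ and $r=3$ gives her Theorem 1 with the rate
$$d_3(W,Z)=O\big(p^{-1}q^{-1/2}+n^{-1/2}\big).$$
Her conditions on third and mixed fourth moments are not used.

**Remark 2 (Strong correlation).** If $q\to\infty$ and $n\to\infty$, then (5) holds for every $p$ and every $\Sigma_0$. This includes fixed $p$, strong factors, and $q\sim T/a_*$.

For fixed $q$, even orders and a correlation matrix $\Sigma_0$, (6) shows that $\|\Sigma_0\|_2=o(\sqrt p)$ implies $\rho\to0$. This order is sharp. If $k=\lfloor\sqrt p\rfloor$ coordinates are identical and all other correlations vanish, then $\rho_a=k^2/(k^2+p-k)\to1/2$.

**Remark 3 (GARCH noise).** Let the components of $z_t$ be independent copies of a stationary unit-variance process $z_t=e_t\sqrt{h_t}$, with $h_t=\omega+\alpha_1z_{t-1}^2+\beta_1h_{t-1}$. Then $\psi(m)\le2(\alpha_1+\beta_1)^m$. Iterating the recursion and applying Minkowski's inequality shows that Assumption 2(b) holds if $E(\alpha_1e_t^2+\beta_1)^{\nu/2}<1$. By (4), $\iota\le\rho$, so the condition on $\Sigma_0$ is the same as for independent data.

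In the ARCH design and the two GARCH designs simulated by Xu (2026), $E(\alpha_1e_t^2+\beta_1)^4$ is about $0.851$, $0.327$ and $0.959$. By continuity, Assumption 2(b) holds for $\mathcal A=\{2\}$ and some $r>2$. Theorems 1 and 2 therefore prove the robustness she observed for $a=2$.

Common volatility behaves differently. For $G=1$ we have $\iota=1$, and validity over the class requires $q\to\infty$.

The scale estimator is consistent without any condition on $\rho$ or $\iota$.

**Theorem 2 (Consistency of the variance estimator).** *Under Assumptions 1 and 2, for every $a\in\mathcal A$ and $0\le m<n$,*
$$E\left|\frac{\hat\sigma(a)}{\sigma(a)}-1\right|\le C\left\{\Big(\frac{m+1}n\Big)^{1-2/r}+\psi(m)^{1-2/r}\right\}.$$
*Hence Assumptions 1–3 and (5) imply $(U_q(a)/\hat\sigma(a))_{a\in\mathcal A}\to_dZ$.*

### 3.2 Power analysis under alternatives

Let all orders be even, and consider
$$x_t=\sum_{l=0}^qA_lz_{t-l},\qquad A_l\in\mathbb R^{p\times d}.\tag{7}$$

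**Assumption 4.** The entries of $\{z_t\}_{t\in\mathbb Z}$ are independent, with mean zero, variance one and fourth moments at most $K$. Moreover,
$$\sum_{l=0}^q\|A_l\|_2\le K,\qquad\|A_0\|_F^2\ge p/K,\qquad q\le Kn.$$

Define
$$\Delta_a=\frac1{\sigma(a)}\sum_{\tau=1}^q\sum_{i,j}\sigma_{ij,\tau}^a,\qquad\varepsilon=\frac1{\sqrt p}\sum_{l=1}^q\|A_l\|_F\le K.$$
Let $W_a^0$ be the statistic $W_a$ for the white noise $x_t^0=A_0z_t$, standardized by its own covariance matrix.

**Theorem 3 (Joint normality and power under VMA($q$) alternatives).** *Under (7) and Assumption 4,*
$$\|W_a-\Delta_a-W_a^0\|_{L^2}\le C\big\{\varepsilon+(1+\Delta_a)(qp^2)^{-1/(2a)}\big\}.\tag{8}$$
*Suppose also that $n\to\infty$ and $pq\to\infty$.*

(i) *If $\varepsilon\to0$ and $\max_a\Delta_a=O(1)$, then $(U_q(a)/\hat\sigma(a)-\Delta_a)_{a\in\mathcal A}\to_dZ$.*

(ii) *If $\Delta_a\to\infty$, then $\Pr\{U_q(a)>y\,\hat\sigma(a)\}\to1$ for every fixed $y$.*

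In case (i), the level-$\alpha$ test of order $a$ and the equal-weight combination have powers
$$\Phi(\Delta_a-z_{1-\alpha})+o(1)\qquad\text{and}\qquad\Phi\Big((\#\mathcal A)^{-1/2}\sum_a\Delta_a-z_{1-\alpha}\Big)+o(1),\tag{9}$$
where $z_{1-\alpha}$ is the standard normal quantile. The condition $\varepsilon\to0$ allows both dense weak signals and sparse ones.

## 4. Numerical Comparison

We ran no new simulations. The table evaluates (9) for three VMA(1) designs of Xu (2026). In these designs $q=1$, $A_0=I_p$, and $A_1$ is diagonal with a fraction $\pi$ of its diagonal entries equal to $0.2$ and the rest zero. Each cell gives the predicted power in percent at level 5%, followed by her Monte Carlo value.

| $p$ | $T$ | $\pi$ | $a=2$ | $a=4$ | $a=6$ | Equal weights |
|---|---|---|---|---|---|---|
| 300 | 200 | 0.05 | 8.6 / 8.35 | 15.1 / 17.05 | 20.7 / 22.75 | 25.7 / 26.25 |
| 150 | 100 | 0.30 | 20.1 / 19.90 | 20.8 / 21.45 | 12.8 / 14.85 | 34.3 / 32.55 |
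| 300 | 200 | 0.30 | 49.6 / 49.80 | 97.0 / 93.70 | 99.9 / 90.75 | 100.0 / 99.35 |

The agreement is close for moderate $\Delta_a$. It is weakest when both $a$ and $\Delta_a$ are large, as the remainder in (8) suggests.

## 5. Technical Proofs

Let $b_i$ be the $i$-th row of $B$, and put $f=f_a=S_a^{-1/2}\sum_ib_i^{\otimes a}$. This is a symmetric tensor with $|f|=1$. Regarding it as a multilinear function,
$$W_a=(qN_a)^{-1/2}\sum_{\mathbf t\in\mathcal C_a}\sum_{\tau=1}^q f(z_{t_1},\dots,z_{t_a})\,f(z_{s_1},\dots,z_{s_a}).\tag{10}$$

Since $f_{[k]}=S_a^{-1/2}(B^{\odot k})^\top B^{\odot(a-k)}$, we have
$$\rho_a=\max_{1\le k<a}\|f_{[k]}\|_2^2\le1.$$
Also, $w_{g,a}$ is the squared Frobenius norm of the $d_g$ rows of $f_{[1]}$ belonging to group $g$. Thus $0\le w_{g,a}\le d_g\rho_a$ and $\sum_gw_{g,a}=1$. This proves (4).

Call $v=(t,g)$ a *site*, write $z_v=z_{g,t}$, and order the sites lexicographically with time first. A *form of degree $k$* is a sum of monomials
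$$Q=\sum_{v_1<\dots<v_k}\langle c_{v_1\dots v_k},\,z_{v_1}\otimes\dots\otimes z_{v_k}\rangle$$
with deterministic coefficient tensors. The *weight* of a monomial is $|c_{v_1\dots v_k}|^2$, and $\|Q\|_*^2$ is the total weight. For a vector of forms, the total weights of the coordinates are added. By (10) and interlacing, $W_a$ is a form of degree $2a$ with $\|W_a\|_*=1$.

**Lemma 1.** *Under Assumptions 1 and 2, a vector $Q$ of forms of degree $k\le2a_*$ satisfies*
$$\|Q\|_{L^r}\le C\|Q\|_*.\tag{11}$$
*If $k<2a_*$, then for all $g,t,m$,*
$$E\{|Q|^2R_{g,t}(m)\}\le C\|Q\|_*^2\,\psi(m)^{1-2/r}.\tag{12}$$
*Both bounds remain true if, within $Q$, some of the $z_v$ are replaced by independent standard Gaussian vectors.*

**Proof.** In case (a), put $r_k=r$ and $\lambda_v=K$. In case (b), put $r_k=\nu/k\ge r$, with $r_0=\infty$. We show by induction that $\|Q\|_{L^{r_k}}\le C\|Q\|_*$. This is trivial for $k=0$. By Minkowski's inequality in $L^{r_k/2}$, it suffices to treat scalar forms.

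Sort the monomials by their last site, so that $Q=\sum_vQ_v^\top z_v$. Each $Q_v$ is a vector of forms of degree $k-1$ in earlier sites, and $\sum_v\|Q_v\|_*^2=\|Q\|_*^2$.

The past of $v=(t,g)$ is generated by $\mathcal F_{h,t}$ for $h<g$ and $\mathcal F_{h,t-1}$ for $h\ge g$. Since the groups are independent, the conditional law of $z_v$ given this past is its conditional law given $\mathcal F_{g,t-1}$. The summands are therefore martingale differences. The inequalities of Burkholder, Minkowski and Hölder give
$$\|Q\|_{L^{r_k}}^2\le C\sum_v\|Q_v^\top z_v\|_{L^{r_k}}^2\le C\sum_v\big\|\lambda_v|Q_v|\big\|_{L^{r_k}}^2\le CK^2\sum_v\|Q_v\|_{L^{r_{k-1}}}^2.$$
This completes the induction and proves (11). A sequence with Gaussian replacements satisfies Assumptions 1 and 2, after enlarging $K$ and the filtrations, so the same bounds apply to it.

For (12), write $R=R_{g,t}(m)$ and $\Lambda=(1+R)^{1/2}$. We have $R\le1+E(\lambda_{g,t}^2\mid\mathcal F_{g,t-m-1})$. Hence $\Lambda\le C$ in case (a), and $\|\Lambda\|_{L^\nu}\le C$ in case (b). As $k<2a_*$, both cases give $\|\Lambda|Q|\|_{L^r}\le C\|Q\|_*$. Therefore
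$$E(|Q|^2R)\le\big\|\Lambda|Q|\big\|_{L^r}^2\,\Big\|\frac R{1+R}\Big\|_{L^{r/(r-2)}}\le C\|Q\|_*^2\,(ER)^{1-2/r}.\qquad\square$$

Let $\gamma_v$ be independent standard Gaussian vectors, independent of all the filtrations. Let $W^\gamma$ be the vector (10) with every $z_v$ replaced by $\gamma_v$.

**Proposition 1.** *Under Assumptions 1 and 2, for every $m\ge0$,*
$$d_3(W,W^\gamma)\le C\left\{\Big(\frac{m\iota}q\Big)^{1/2}+\Big(\frac{m+1}n\Big)^{r/2-1}+\psi(m)^{1-2/r}\right\}.$$

**Proof.** Since $d_3\le2$, we may assume $m<n$.

*Step 1: weights.* The weights of $W_a$ form a probability distribution on its monomials. Under it, $(\mathbf t,\tau)$ is uniform on $\mathcal C_a\times[q]$. The vector of groups attached to $\mathbf t$ and the vector attached to $\mathbf t-\tau$ are independent of each other and of $(\mathbf t,\tau)$. Each single group label has distribution $(w_{g,a})_g$.

Let $I_v$ be the weight of the monomials containing $v$, summed over $a\in\mathcal A$. Prescribing one of the $2a$ times leaves at most $qn_a^{a-1}$ choices of $(\mathbf t,\tau)$. By (2),
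$$\sum_vI_v\le C,\qquad\sum_gI_{(t,g)}\le C/n\quad\text{for every }t.\tag{13}$$

For $v=(t,g)$, let $\mathcal N_v=\{(s,g):t-m\le s<t\}$. Let $J_v$ be the weight of the monomials containing both $v$ and a site of $\mathcal N_v$. Such a monomial has two factors in the same group at time distance at most $m$. For $m\ge1$ there are two possibilities.

- The factors are at $s_k$ and $t_k$. Then $\tau\le m$ and two independent group labels agree, which has probability at most $m\iota_a/q$.
- They belong to different pairs $(s_k,t_k)$ and $(s_l,t_l)$. Given $\tau$ and all $t_j$ with $j\ne k$, at most $4(2m+1)$ values of $t_k$ are possible. By (2), the probability is at most $Cm/n$.

Each monomial is counted in at most $2a_*$ of the $J_v$, and $J_v=0$ when $m=0$. Hence
$$\sum_vJ_v\le C(m\iota/q+m/n).\tag{14}$$

*Step 2: replacing one site.* Fix $v=(t,g)$. Use $z$ at the sites before $v$, $\gamma$ at the sites after $v$, and a vector $y$ at $v$. The $a$-th statistic becomes $X_a+D_a^\top y$. Here $D_a$ is a vector of forms of degree $2a-1$, and $\sum_a\|D_a\|_*^2=I_v$.

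For a test function $\varphi$, the difference $E\varphi(W)-E\varphi(W^\gamma)$ is the sum over $v$ of the differences between the choices $y=z_v$ and $y=\gamma_v$. Expand $\varphi$ to second order at $X=(X_a)_a$. For an increment $\zeta$, the remainder is at most $C\min(|\zeta|^2,|\zeta|^3)\le C|\zeta|^r$. By (11) and (13), all remainders together contribute at most
$$C\sum_vI_v^{r/2}\le Cn^{1-r/2}.$$

Let $\mathcal H_s$ be generated by $\mathcal F_{g,s}$, the whole filtrations of the other groups, and all the Gaussian vectors. Then $X$ and the $D_a$ are $\mathcal H_{t-1}$-measurable, and they are independent of $\gamma_v$. Both first-order terms therefore have mean zero. The difference of the second-order terms is
$$\frac12\sum_{a,b}E\{\partial_{ab}\varphi(X)\,\Xi(D_a,D_b)\},\qquad\Xi(D,\tilde D)=D^\top(z_vz_v^\top-I)\tilde D.$$

*Step 3: removing the recent past of the group.* Write $X=X^\circ+X'$ and $D_a=D_a^\circ+D_a'$, where the primed parts collect the monomials that meet $\mathcal N_v$. Then
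$$\sum_a\|D_a'\|_*^2=J_v,\qquad\sum_a\|X_a'\|_*^2\le Cm/n,$$
the latter by (13). For any two of the vectors $D_a,D_a^\circ,D_a'$, applying (11) to $D$ and to $D^\top z_v$ gives
$$\|\Xi(D,\tilde D)\|_{L^{r/2}}\le C\|D\|_*\|\tilde D\|_*.$$

By bilinearity, replacing $\Xi(D_a,D_b)$ by $\Xi(D_a^\circ,D_b^\circ)$ costs at most $C(I_vJ_v)^{1/2}$. Next,
$$|\partial_{ab}\varphi(X)-\partial_{ab}\varphi(X^\circ)|\le C\min(1,|X'|)\le C|X'|^{r-2}.$$
By Hölder's inequality and (11), replacing $X$ by $X^\circ$ then costs at most $CI_v(m/n)^{r/2-1}$.

The variables $X^\circ,D_a^\circ,D_b^\circ$ are $\mathcal H_{t-m-1}$-measurable. Conditioning on this field and using (12),
$$\big|E\{\partial_{ab}\varphi(X^\circ)\Xi(D_a^\circ,D_b^\circ)\}\big|\le E\{|D_a^\circ||D_b^\circ|R_{g,t}(m)\}\le CI_v\psi(m)^{1-2/r}.$$

Sum the three bounds over $v$. By Cauchy–Schwarz, (13) and (14),
$$\sum_v(I_vJ_v)^{1/2}\le C(m\iota/q+m/n)^{1/2}.$$
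Since $(m/n)^{1/2}\le(m/n)^{r/2-1}$, the proposition follows. $\square$

We now turn to the Gaussian statistic. Define the time array
$$L(t_1,\dots,t_a,s_1,\dots,s_a)=(qN_a)^{-1/2}\,\mathbf 1\{\mathbf t\in\mathcal C_a,\ \mathbf s=\mathbf t-\tau\text{ for some }\tau\in[q]\}.$$
Let $F=L\otimes(f\otimes f)$, viewed as a tensor with $2a$ arguments, each a pair (time, latent coordinate). Let $h_a$ be its symmetrization, so that $|h_a|\le1$.

The $2a$ times in the support of $F$ are distinct. Hence $W_a^\gamma$ is the multiple Wiener–Itô integral $I_{2a}(h_a)$, and it has variance one. Put
$$\theta_a=\max_{1\le k<2a}\|(h_a)_{[k]}\|_2^2.$$

**Proposition 2.** *For every $a\in\mathcal A$,*
$$c\max\Big\{\frac{\rho_a^2}q,\frac1{N_a}\Big\}\le\theta_a\le\max\Big\{\frac{\rho_a^2}q,\frac{a^a}{n_a}\Big\}.$$

**Proof.** *Upper bound.* The matrix $(h_a)_{[k]}$ is an average of flattenings $F_J$ with $\#J=k$, with rows and columns permuted. It suffices to bound $F_J$ for every nonempty proper $J$. Let $J_1\subset[a]$ index the $t$-arguments in $J$, and $J_2\subset[a]$ the $s$-arguments. Then
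$$\|F_J\|_2=\|L_J\|_2\,\|f_{J_1}\|_2\,\|f_{J_2}\|_2.$$

Suppose $J_1=J_2$. Both $J$ and its complement then contain a complete pair $(s_k,t_k)$, so both the row and the column determine $\tau$. Thus $L_J$ is block diagonal in $\tau$, and each block has squared Frobenius norm $1/q$. It follows that $\|F_J\|_2^2\le\rho_a^2/q$.

Suppose $J_1\ne J_2$. Let $k_1$ pairs lie inside $J$ and $k_2$ pairs inside its complement. At least one pair is split, so $k_1+k_2\le a-1$. Let $\kappa_1$ and $\kappa_2$ be the largest numbers of nonzero entries in a row and in a column of $L_J$. The Schur test gives
$$\|L_J\|_2^2\le\kappa_1\kappa_2/(qN_a).$$

- If $k_1\ge1$, the row determines $\tau$ and all but $k_2$ of the $t_j$, so $\kappa_1\le n_a^{k_2}$. The column together with $\tau$ determines all but $k_1$ of them, so $\kappa_2\le qn_a^{k_1}$. The case $k_2\ge1$ is symmetric.
- If $k_1=k_2=0$, transpose if necessary so that $s_1$ lies in $J$. The row and the value of $t_1$ determine everything, so $\kappa_1\le n_a$. The column and $\tau$ determine everything, so $\kappa_2\le q$.

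In each case $\kappa_1\kappa_2\le qn_a^{a-1}$. By (2), $\|F_J\|_2^2\le a^a/n_a$.

*Lower bound.* At arguments whose times satisfy $s_1<t_1<\dots<s_a<t_a$, we have $h_a=F/(2a)!$, because every nontrivial permutation destroys the interlacing. We exhibit two submatrices of flattenings of $h_a$.

Fix $\mathbf t\in\mathcal C_a$. Take the rows with times $\mathbf t$, and the columns with times $\mathbf t-\tau$ for $\tau\in[q]$. This submatrix has rank one and squared norm $\{(2a)!\}^{-2}N_a^{-1}$. Hence $\theta_a\ge c/N_a$.

Next choose $k$ with $\|f_{[k]}\|_2^2=\rho_a$, and let $n'=\lfloor kn_a/a\rfloor$. Take as rows the pairs $(t_j-\tau,t_j)_{j\le k}$, with $\tau\in[q]$ and the numbers $t_j-jq$ increasing in $[n']$. Take as columns the pairs $(t_j-\tau',t_j)_{j>k}$, with $\tau'\in[q]$ and the numbers $t_j-jq$ increasing in $[n_a]\setminus[n']$. All these times interlace, so the submatrix is
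$$\frac{1}{(2a)!\sqrt{qN_a}}\ I_q\otimes\mathbf 1_{N'\times N''}\otimes f_{[k]}\otimes f_{[k]},\qquad N'=\binom{n'}k,\quad N''=\binom{n_a-n'}{a-k}.$$
We have $N'\ge(n_a/2a)^k$ and $N''\ge(n_a/a)^{a-k}$, so $N'N''\ge cN_a$. Hence $\theta_a\ge c\rho_a^2/q$. $\square$

**Proof of Theorem 1.** We use two known facts about unit-variance multiple integrals $I_{2a}(h_a)$ of distinct fixed orders. The contraction $h_a\otimes_kh_b$ is the matrix $(h_a)_{[k]}^\top(h_b)_{[k]}$.

- We have $d_3(W^\gamma,Z)\le C\max|h_a\otimes_kh_b|$, the maximum being over $a\le b$ in $\mathcal A$ and $1\le k\le\min(2a,2b-1)$. This is Theorem 6.1.2 of Nourdin and Peccati (2012), combined with the product formula as in the proof of their Lemma 6.2.1.
- We have $W_a^\gamma\to_dN(0,1)$ if and only if $|h_a\otimes_kh_a|\to0$ for all $1\le k<2a$ (Nualart and Peccati, 2005, Theorem 1).

Note that $|h_a\otimes_kh_b|\le\|(h_b)_{[k]}\|_2$ and $|h_a\otimes_kh_a|\ge\|(h_a)_{[k]}\|_2^2$. Also $\rho^2/q\le\rho/q\le(\rho^2/q)^{1/2}$. Proposition 2 therefore gives
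$$d_3(W^\gamma,Z)\le C(\rho/\sqrt q+n^{-1/2})\tag{15}$$
and, since $N_{a_*}=\binom n{a_*}$,
$$W^\gamma\to_dZ\iff n\to\infty\ \text{ and }\ \rho/q\to0.\tag{16}$$

Part (i) follows from (15) and Proposition 1.

Under the hypotheses of (iii), Proposition 1 gives $d_3(W,W^\gamma)\to0$. If $\psi(0)=0$, take $m=0$. Otherwise let $T\to\infty$ and then $m\to\infty$. Now (16) proves (iii), and with it the sufficiency in (ii).

For necessity in (ii), Gaussian innovations and (16) force $n\to\infty$ and $\rho/q\to0$. For the third condition, let $\eta_{g,t}$ be independent symmetric signs, independent of $\gamma$, and set
$$z_{g,t}=\chi_{g,t}\gamma_{g,t},\qquad\chi_{g,t}^2=1+\tfrac12(\eta_{g,t-1}+\eta_{g,t-2}).$$
With the filtrations generated by $(\eta_{g,t},\gamma_{g,t})$, Assumptions 1 and 2(a) hold with $r=3$, and $\psi(m)=0$ for $m\ge2$.

Given the signs, distinct monomials are orthogonal. So $EW_a^2$ is the weighted average of $E\prod_v\chi_v^2$, the product running over the sites of a monomial. When this product is expanded, the constant term is one and every other term has nonnegative expectation.

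If $\tau=1$ and the factors at $s_1$ and $t_1$ lie in the same group $g$, the expansion contains $\eta_{g,t_1-2}^2/4=1/4$. These monomials have total weight $\iota_a/q$. Thus
$$EW_a^2\ge1+\frac{\iota_a}{4q}.$$
By (11), $E|W_a|^3\le C$. Convergence to $N(0,1)$ therefore implies $EW_a^2\to1$, and so $\iota_a/q\to0$. $\square$

**Proof of Theorem 2.** For $0\le k\le a$, let $V_k=|f(z_{t_1},\dots,z_{t_k},\cdot)|^2$. Then $V_0=1$, and
$$\frac{\hat\sigma(a)}{\sigma(a)}-1=\sum_{k=1}^a\frac1{N_a}\sum_{\mathbf t\in\mathcal C_a}(V_k-V_{k-1}).$$
Each $V_k$ is the squared norm of a vector of forms of total weight one. By (11), $\|V_k\|_{L^{r/2}}\le C$.

Fix $k$ and all $t_j$ with $j\ne k$. Then $t=t_k$ ranges over an interval of at most $n_a$ integers, and
$$\xi_t:=V_k-V_{k-1}=z_t^\top Mz_t-\operatorname{tr}M.$$
Here $M$ is positive semidefinite and depends only on $z_{t_1},\dots,z_{t_{k-1}}$. Let $\mathcal F_t=\bigvee_g\mathcal F_{g,t}$ and $\bar\xi_t=E(\xi_t\mid\mathcal F_{t-m-1})$. We split the sum as in the mixingale law of large numbers of Andrews (1988).

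On each residue class modulo $m+1$, the variables $\xi_t-\bar\xi_t$ are martingale differences. Martingale differences $e_j$ satisfy $E|\sum e_j|^s\le2\sum E|e_j|^s$ for $1\le s\le2$ (von Bahr and Esseen, 1965). Taking $s=r/2$ and summing over the classes,
$$E\Big|\sum_t(\xi_t-\bar\xi_t)\Big|\le Cn_a\Big(\frac{m+1}{n_a}\Big)^{1-2/r}.$$

For all but at most $m$ values of $t$, the matrix $M$ is $\mathcal F_{t-m-1}$-measurable. For such $t$, the blocks of $M$ between different groups contribute nothing to $\bar\xi_t$, by Assumption 1. Hence
$$|\bar\xi_t|\le\sum_g\operatorname{tr}(M_{gg})R_{g,t}(m).$$
Now $\operatorname{tr}M_{gg}=|Q_g|^2$ for a vector of forms of degree $k-1$ with $\|Q_g\|_*^2=w_{g,a}$. By (12), $E|\bar\xi_t|\le C\psi(m)^{1-2/r}$. The exceptional values of $t$ contribute at most $Cm$ in total.

There are at most $n_a^{a-1}$ choices of the other times. Summing over them and using (2) and $n_a\ge n$ proves the bound. The last assertion follows from Theorem 1 and Slutsky's theorem. $\square$

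**Proof of Theorem 3.** Assumption 4 gives $\|\Sigma_0\|_2\le K^2$ and $\operatorname{tr}\Sigma_0\ge p/K$. As $a$ is even, $cp\le S_a\le Cp$. The same holds for the corresponding quantity $S_a^0$ of $x^0$. From $\Sigma_h=\sum_lA_{l+h}A_l^\top$ we get
$$\sum_{h=1}^q\|\Sigma_h\|_2\le K^2,\qquad\sum_{h=1}^q\|\Sigma_h\|_F\le K\varepsilon\sqrt p.\tag{17}$$

*Step 1: centred monomials.* Consider products of at most $2a$ scalar innovations in which no variable occurs more than twice. *Centre* such a product by replacing each square $z^2$ by $z^2-1$. This is the Appell product in the present setting (see Avram and Taqqu, 1987).

Centred monomials involving different sets of variables are orthogonal. Each set of variables arises from boundedly many ordered tuples, and each centred monomial has second moment at most $K^a$. Consequently, for coefficients $c_e$ indexed by ordered tuples $e$ of variables,
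$$\Big\|\sum_ec_e\,(\text{centred monomial of }e)\Big\|_{L^2}\le C\Big(\sum_ec_e^2\Big)^{1/2}.\tag{18}$$

*Step 2: expansion over matchings.* Place the factors $x_{j,s_1},x_{i,t_1},\dots,x_{j,s_a},x_{i,t_a}$ along a path, in this order. Factors that are not adjacent are more than $q$ time units apart, so they share no innovation. Each innovation thus occurs in at most two factors, and those are adjacent.

Expand the product using (7), and write each square as $1+(z^2-1)$. The product becomes a sum over the matchings $\mathcal M$ of the path. Each edge of $\mathcal M$ contributes the covariance of its two factors. The unmatched factors contribute their product with every monomial centred. Accordingly, $W_a=\sum_{\mathcal M}Y_{\mathcal M}$.

There are two kinds of edges.

- An *inner* edge $(s_k,t_k)$ contributes $\sigma_{ij,\tau}$.
- An *outer* edge $(t_k,s_{k+1})$ contributes $\sigma_{ji,h}$, where $h=s_{k+1}-t_k\ge1$. This vanishes for $h>q$.

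The path has exactly one perfect matching, which consists of all the inner edges. Its contribution is $\Delta_a$.

*Step 3: the empty matching.* For $\mathbf l\in\{0,\dots,q\}^a$, let $f^{\mathbf l}$ be the sum of the rows of $A_{l_1}\odot\dots\odot A_{l_a}$. Then
$$H_{\mathbf t}=\sum_{\mathbf l}f^{\mathbf l}(z_{t_1-l_1},\dots,z_{t_a-l_a}).$$
Flattening along the $k$-th argument and using (1) gives $|f^{\mathbf l}|\le\|A_{l_k}\|_F\prod_{j\ne k}\|A_{l_j}\|_2$ for each $k$. Hence
$$\sum_{\mathbf l}|f^{\mathbf l}|\le C\sqrt p,\qquad\sum_{\mathbf l\ne0}|f^{\mathbf l}|\le C\varepsilon\sqrt p.\tag{19}$$

With $H^0_{\mathbf t}$ computed from $x^0$, it follows that $E|H_{\mathbf t}^2-(H_{\mathbf t}^0)^2|\le C\varepsilon p$. The vectors $x_{t_1},\dots,x_{t_a}$ are independent, so $EH_{\mathbf t}^2=S_a$. Therefore
$$E\hat\sigma(a)=\sigma(a),\qquad|S_a^0/S_a-1|\le C\varepsilon,\qquad E|\hat\sigma(a)-\hat\sigma^0(a)|\le C\varepsilon\,\sigma(a).\tag{20}$$

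Split $Y_\emptyset$ according to the lag vectors $\mathbf l,\mathbf l'$ in $H_{\mathbf t}$ and $H_{\mathbf t-\tau}$. By (18), each piece has $L^2$-norm at most $C|f^{\mathbf l}||f^{\mathbf l'}|/S_a$. The piece with $\mathbf l=\mathbf l'=0$ equals $(S_a^0/S_a)W_a^0$. By (19) and (20),
$$\|Y_\emptyset-W_a^0\|_{L^2}\le C\varepsilon.$$

*Step 4: the other matchings.* Let $\mathcal M$ have $k$ inner and $b$ outer edges, with $1\le k+b<a$. It leaves $u=a-k-b\ge1$ unmatched factors at $t$-times and $u$ at $s$-times. Fix $\tau$, the lengths $h_1,\dots,h_b\in[q]$ of the outer edges, and the lags $\mathbf l,\mathbf l'\in\{0,\dots,q\}^u$ of the unmatched factors. The coefficient array of this piece is $(qN_a)^{-1/2}S_a^{-1}$ times the tensor product of a spatial array and a time array.

The spatial array is
$$(A_{l_1}\odot\dots\odot A_{l_u})^\top\,\Gamma\,(A_{l_1'}\odot\dots\odot A_{l_u'}),\qquad\Gamma=\Sigma_\tau^{\circ k}\circ\Sigma_{h_1}^\top\circ\dots\circ\Sigma_{h_b}^\top.$$
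By (1), its norm is at most $\|\Gamma\|_F\prod_j\|A_{l_j}\|_2\|A_{l_j'}\|_2$.

The time array counts the tuples $\mathbf t$ with the prescribed edge lengths and given unmatched times. The $a-k$ pairs without an inner edge are joined by the outer edges into $u$ runs. Each run starts with an unmatched $s$-time, which determines all times in the run. So the array has at most $n_a^u$ nonzero entries, each at most $n_a^k$. Its norm is at most $n_a^{k+u/2}=n_a^{(a+k-b)/2}$.

By (2), the coefficient array of the piece has norm at most
$$\frac{C\,n_a^{(k-b)/2}}{p\sqrt q}\,\|\Gamma\|_F\prod_j\|A_{l_j}\|_2\|A_{l_j'}\|_2.$$
The sum of the last product over $\mathbf l,\mathbf l'$ is bounded. Put $P=qp^2$ and
$$\mu_k=P^{-1}\sum_{\tau=1}^q\sum_{i,j}(\sqrt{n_a}\,\sigma_{ij,\tau})^{2k}.$$
We apply (18) in three cases.

- If $b=0$, the unmatched times determine $\tau$. For fixed $\mathbf l,\mathbf l'$, the squared coefficient norms therefore add over $\tau$. This gives $\|Y_{\mathcal M}\|_{L^2}^2\le C\mu_k$.
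- If $b\ge1$ and $k\ge1$, use $\|\Gamma\|_F\le\|\Sigma_\tau^{\circ k}\|_F\prod_j\|\Sigma_{h_j}\|_2$. Sum over the $h_j$ by (17) and over $\tau$ by Cauchy–Schwarz. This gives $\|Y_{\mathcal M}\|_{L^2}^2\le Cqn_a^{-b}\mu_k\le C\mu_k$.
- If $b\ge1$ and $k=0$, use $\|\Gamma\|_F\le\|\Sigma_{h_1}\|_F\prod_{j\ge2}\|\Sigma_{h_j}\|_2$ and (17). This gives $\|Y_{\mathcal M}\|_{L^2}\le C\varepsilon\{q/(n_ap)\}^{1/2}\le C\varepsilon$.

It remains to bound $\mu_k$ for $1\le k<a$. The definition of $\Delta_a$ and (2) give
$$\sum_{\tau,i,j}(\sqrt{n_a}\,\sigma_{ij,\tau})^a\le C\Delta_a\sqrt P.$$
If $2k\ge a$, monotonicity of $\ell_s$-norms gives $\mu_k\le C\Delta_a^{2k/a}P^{k/a-1}$. If $2k<a$, Jensen's inequality gives $\mu_k\le C\Delta_a^{2k/a}P^{-k/a}$. In both cases
$$\mu_k\le C(1+\Delta_a)^2P^{-1/a}.$$
There are boundedly many matchings, so (8) follows.

*Step 5: the limits.* The series $x^0$ satisfies Assumptions 1–3 with scalar groups, $r=3$ and $\psi(0)=0$. By (6), its index $\rho$ is at most $C/p$. Since $pq\to\infty$, Theorems 1 and 2 give $W^0\to_dZ$ and $\hat\sigma^0(a)/\sigma^0(a)\to_P1$.

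In case (i), (20) gives $\hat\sigma(a)/\sigma(a)\to_P1$, and the claim follows from (8) and Slutsky's theorem.

In case (ii), (8) and $\varepsilon\le K$ give $W_a/\Delta_a\to_P1$. Also $\hat\sigma(a)/\sigma(a)=O_P(1)$, because it is nonnegative with mean one. The claim follows. $\square$

## 6. Conclusions

The standard normal calibration of the $\ell_a$-type white noise tests, and of their combinations, is valid over the martingale difference class of Assumptions 1–3 exactly under condition (5). Volatility confined to single innovation components needs no condition on $\Sigma_0$ beyond the one required for independent data. Common volatility and strong factors are both neutralized by letting the number of lags diverge. Under local VMA($q$) alternatives the statistics remain asymptotically independent, with explicit shifts $\Delta_a$.

Some questions remain. Assumption 2(b) requires more than $4a_*$ moments, and we do not know the minimal order. We do not claim that the rates in Theorem 1(i) are optimal. Uncorrelated noise that is not a martingale difference sequence, such as the bilinear design of Xu (2026), is not covered.

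## References

Andrews, D. W. K. (1988). Laws of large numbers for dependent non-identically distributed random variables. *Econometric Theory* 4, 458–467.

Avram, F. and Taqqu, M. S. (1987). Noncentral limit theorems and Appell polynomials. *Ann. Probab.* 15, 767–775.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Chang, J., He, J., Li, W. and Lin, C. (2026). An adaptive $L_2$-type test for high-dimensional white noise. arXiv:2609.33418.

Chang, J., Yao, Q. and Zhou, W. (2017). Testing for high-dimensional white noise using maximum cross-correlations. *Biometrika* 104, 111–127.

Feng, L., Liu, B. and Ma, Y. (2022). Testing for high-dimensional white noise. arXiv:2211.02964.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* 49, 154–181.

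Hong, Y. (1996). Consistent testing for serial correlation of unknown form. *Econometrica* 64, 837–864.

Hosking, J. R. M. (1980). The multivariate portmanteau statistic. *J. Amer. Statist. Assoc.* 75, 602–608.

Li, Z., Lam, C., Yao, J. and Yao, Q. (2019). On testing for high-dimensional white noise. *Ann. Statist.* 47, 3382–3412.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 295–341.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Nourdin, I., Peccati, G. and Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. *Ann. Probab.* 38, 1947–1985.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33, 177–193.

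Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* 9, 511–530.

Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. *Econometric Theory* 27, 312–343.

Xu, Y. (2026). Tests for white noise via asymptotically independent U-statistics in high-dimensions. arXiv preprint, May 2026.

Zhang, Y., Wang, R. and Shao, X. (2025). Adaptive testing for high-dimensional data. *J. Amer. Statist. Assoc.*, doi:10.1080/01621459.2024.2439617.

Zhou, Z. and Chen, M. Testing high-dimensional white noise based on modified portmanteau tests. *Statistica Sinica*, doi:10.5705/ss.202024.0037.
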